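\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}

\title{A classification of doubly robust sensitivity analyses\\
for marginal structural quantile models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensitivity analysis for a marginal structural quantile model replaces sequential ignorability by a rule that expresses unobserved potential outcome distributions through identified ones. Double robustness is often lost in this step, and is sometimes recovered by reparametrizing the treatment model. For any number of periods, we determine all continuous rules, and all variation independent parametrizations of the treatment model, that admit a uniformly consistent doubly robust estimator. They form one explicit family, which for a point treatment consists of weighted hot-deck imputation schemes. Inside the family, a single derivative-free formula estimates all quantiles at the root-$n$ rate when one working model is correct at each period. Outside it, no estimator is doubly robust at even one quantile level. In particular, sequential ignorability is the only doubly robust rule that preserves positivity given the potential outcomes. We also show that the additive confounding function of Cheng, Hu and Li has a doubly robust estimator, but cannot be made compatible with all data without losing this property.
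\end{abstract}

\section{Introduction}

The marginal structural quantile model (MSQM) of \citet{hogan} describes how quantiles of a potential outcome vary with a sequence of treatments. \citet{cheng} gave an estimator that, under sequential ignorability, is consistent if either the treatment models or the outcome models are correct. They also proposed a sensitivity analysis based on a confounding function, a difference of two conditional distribution functions. Their guarantee for the resulting bias-corrected estimator requires correct treatment models. Is this loss due to the estimator, to the form of the confounding function, or to unmeasured confounding itself? More generally, which ways of specifying the confounding function allow double robustness?

The answer depends on what the treatment model is a model for. In the semiparametric odds ratio model, double robustness fails under one parametrization \citep{rr01} and holds under another \citep{chen}. For a single nonignorably missing outcome, exponential tilting is doubly robust if one models the baseline odds in place of the propensity score \citep{srr99}. Existing general results start from a given functional and given nuisance functions. They link double robustness to affine structure \citep{rsr,ceinr,eg}, give tangent space conditions \citep{ying}, or prove lower bounds \citep{bkw,js}. Particular sensitivity models for means have been studied one at a time \citep{rrs00,brumback,franks,sch21,lu}. To our knowledge, the sensitivity models that are doubly robust under \emph{some} parametrization have not been determined, even for one period.

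In this article we determine them. We let the confounding function be any continuous functional of the propensity score and of the identified outcome distributions of all regimens. We allow any variation independent parametrization of the treatment model, and any estimator. Theorem~\ref{thm:main} shows that double robustness holds exactly for a family of ratio-type rules, which we call donor models. The family contains nonlinear rules that appear to be new, yet it contains no reweighting rule other than ignorability. Theorem~\ref{thm:est} gives one estimator for the whole family. Theorem~\ref{thm:rate} shows, for a point treatment, that the obstruction persists when both working models are nearly correct. Our lower bounds use the randomization device of \citet{rr97}. The main new step is to solve the functional equation that this device produces.

\section{Sensitivity Models and Double Robustness}\label{sec:setup}

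\subsection{Sensitivity models}

We observe $n$ independent copies of $O=(L_1,A_1,\dots,L_K,A_K,Y)$. The treatments $A_k$ are binary, and the covariates $L_k$ are Euclidean with unrestricted distribution. Each regimen $\ol a\in\{0,1\}^K$ has a potential outcome $Y_{\ol a}$, and $Y=Y_{\ol A_K}$. After a monotone transformation, outcomes lie in $[0,1]$. Put $H_k=(\ol A_{k-1},\ol L_k)$ and $\pi_k=P(A_k=1\mid H_k)$. For any probability $\pi$, write $\pi^1=\pi$ and $\pi^0=1-\pi$.

Let $\cF$ be the compact convex set of distributions on $[0,1]$, with the weak topology. We write $F(y)$ for the distribution function, $F\phi=\int\phi\,dF$, and $\delta_y$ for a point mass. The norm $\|\cdot\|$ is total variation, maximized over the coordinates of a vector. For a treatment history $b=\ol a_{k-1}$, let $\cF_b$ be the set of vectors of distributions indexed by the regimens that extend $b$. Then $\cF_b=\cF_{b0}\times\cF_{b1}$, and we write its elements in two blocks, $F=(F^0,F^1)$.

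On the event $\ol A_{k-1}=b$, consider the potential outcomes of the regimens that extend $ba$. Let $F_k^a\in\cF_{ba}$ collect their distributions given $H_k$ and $A_k=a$. Let $Q_k^a$ collect their distributions given $H_k$ and $A_k=1-a$. The outcome models of \citet{cheng} are models for $F_k=(F_k^0,F_k^1)$, and their confounding function is $c_k=F_k^a-Q_k^a$. A \emph{sensitivity model} $T$ is a collection of continuous maps $T_b^a:(0,1)\times\cF_b\to\cF_{ba}$, with the assumption
\begin{equation}
Q_k^a=T_b^a(\pi_k,F_k).
\end{equation}
Sequential ignorability is $T_b^a(\pi,F)=F^a$. Two other common rules act on each coordinate of $F^a$. The exponential tilt multiplies it by a positive continuous function and renormalizes \citep{rrs00,franks}. A distortion composes its distribution function with an increasing bijection $\psi$ of $[0,1]$. Distortions include proportional odds, proportional hazards, and the extremal distributions of the marginal sensitivity model \citep{dgk}.

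Define $G_b(\pi,F)\in\cF_b$ blockwise by
\begin{equation}\label{eq:G}
G_b^a(\pi,F)=\pi^aF^a+\pi^{1-a}T_b^a(\pi,F).
\end{equation}
Then $G_b(\pi_k,F_k)$ lists the potential outcome distributions given $H_k$. The distributions $F_K^a$ are observed, and the rest are identified by
\begin{equation}\label{eq:rec}
F_k^a=E\{G_{ba}(\pi_{k+1},F_{k+1})\mid H_k,A_k=a\},\qquad \Gamma=E\{G_\emptyset(\pi_1,F_1)\},
\end{equation}
where $\Gamma_{\ol a}$ is the distribution of $Y_{\ol a}$. Our target is the parameter of the saturated MSQM, the vector $\theta_q$ with entries $\inf\{y:\Gamma_{\ol a}(y)\ge q\}$.

A sensitivity model does not restrict the observed data. Indeed, for a unit that first leaves $\ol a$ at period $k$, one can draw $Y_{\ol a}$ from the corresponding coordinate of $Q_k^{a_k}$. However, only some values of $F_k$ can arise in \eqref{eq:rec}. Put $\cA_{\ol a}=\cF$ for complete regimens. Recursively, put $\cD_b=\cA_{b0}\times\cA_{b1}$, and let $\cA_b$ be the closed convex hull of $G_b\{(0,1)\times\cD_b\}$. Then $F_k\in\cD_b$ almost surely, so the values of $T_b$ elsewhere are irrelevant.

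\subsection{Working models}

A \emph{parametrization} $p$ of the treatment model is a collection of continuous maps $p_b:\mathbb R\times\cF_b\to(0,1)$, each a bijection in its first argument. It defines the treatment parameter $\alpha_k$ through $\pi_k=p_b(\alpha_k,F_k)$. Every value of $\alpha_k$ can be combined with every value of $F_k$. This is variation independence: a model for one says nothing about the other. The usual choice is $\alpha_k=\operatorname{logit}\pi_k$.

Working models are measurable functions $\wt\alpha_k(H_k)\in\mathbb R$ and $\wt F_k(H_k)\in\cD_b$. They may be viewed as limits of parametric fits, or as fits from an independent sample. A value outside $\cD_b$ would certainly be wrong and could be replaced by any value inside. The errors of the working models are
\[
e_k^{ps}=|p_b(\wt\alpha_k,F_k)-\pi_k|,\qquad e_k^{om}=\|\wt F_k-F_k\|.
\]
For $\kappa>0$, let $\mathcal P_\kappa$ contain the distributions of $O$ with $\kappa\le\pi_k\le1-\kappa$ for all $k$, and with the density of $Y$ given $(H_K,A_K)$ between $\kappa$ and $1/\kappa$. Let $\mathcal U\subset\mathcal P_\kappa$ contain those for which $\wt\alpha_k=\alpha_k$ for all $k$, or $\wt F_k=F_k$ for all $k$, almost surely. With $|\cdot|$ the maximum norm, define
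\begin{equation}\label{eq:risk}
R_n(q,\kappa)=\sup_{\wt\alpha,\wt F:\ |\wt\alpha_k|\le1/\kappa}\ \inf_{\widehat\theta}\ \sup_{P\in\mathcal U}E_P|\widehat\theta-\theta_q(P)|.
\end{equation}
The estimator may use the working models in any way. We call $(T,p)$ \emph{doubly robust} at level $q$ if $R_n(q,\kappa)\to0$ for every $\kappa$. As in \citet{rr97}, uniformity expresses that we assume nothing about how the misspecified nuisance function varies with the covariates.

\section{The Doubly Robust Sensitivity Models}

Let $\omega^a(\alpha,F)$ be the odds $\pi^{1-a}/\pi^a$ at $\pi=p_b(\alpha,F)$. We often omit the index $b$.

\begin{definition}
The pair $(T,p)$ is a \emph{donor model} if the following holds for every $b$. There are continuous affine functions $\ell^a:\cA_{ba}\to(0,\infty)$, and continuous affine maps $B^a$ and $C^a$ whose values are vectors of finite signed measures, such that on $(0,1)\times\cD_b$,
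\begin{equation}\label{eq:donor}
T^a(\pi,F)=B^a(F^{1-a})+\frac{\ell^{1-a}(F^{1-a})}{\ell^a(F^a)}\,C^a(F^a),\qquad a=0,1.
\end{equation}
In addition, unless $C^0=C^1=0$, there are functions $r^a$ such that on $\mathbb R\times\cD_b$,
\begin{equation}\label{eq:odds}
\omega^a(\alpha,F)=r^a(\alpha)\,\ell^a(F^a)/\ell^{1-a}(F^{1-a}).
\end{equation}
\end{definition}

Condition \eqref{eq:odds} says that $\alpha$ is a relabeling of the weighted odds $\pi\ell^1(F^1)/\{(1-\pi)\ell^0(F^0)\}$. The same two weights must serve both arms.

\begin{theorem}\label{thm:main}
Let $T$ be a sensitivity model, $p$ a parametrization, and $q\in(0,1)$. (i) If $(T,p)$ is a donor model, then $R_n(q,\kappa)=O(n^{-1/2})$ for every $\kappa$. (ii) Otherwise, $\inf_nR_n(q,\kappa)>0$ for some $\kappa$.
\end{theorem}

Part (ii) is proved in Appendices A and B, and part (i) follows from Theorem~\ref{thm:est}. The criterion does not involve $q$, so double robustness at one quantile level implies it at all levels.

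An example shows the source of the obstruction. Take $K=1$, the usual parametrization, $\pi=1/2$ and the distortion $\psi(u)=u^2$. Suppose that $F^1(y)=y\pm0.9y(1-y)$, with the two signs finely and evenly interspersed over the covariate space. Then $\Gamma_1(y)=\{y+y^2+0.81y^2(1-y)^2\}/2$, with median $0.597$. A sample cannot distinguish this from $F^1(y)=y$ everywhere, for which the median is $0.618$. Double robustness therefore requires that pooling strata with a common treatment parameter leave the potential outcome distributions unchanged. The donor models are the solutions of this requirement and its counterpart for the outcome model.

For a point treatment they have a probabilistic description. The three corollaries below are proved in Appendix D.

\begin{corollary}\label{cor:hot}
Let $K=1$. A sensitivity model is doubly robust under some parametrization if and only if, for $a=0,1$,
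\begin{equation}\label{eq:hot}
T^a(\pi,F)=\int\{1-\lambda_as^{1-a}(u)\}N^a(u,\cdot)\,F^{1-a}(du)
+\lambda_a\,(F^{1-a}s^{1-a})\,\frac{\int s^a(v)M^a(v,\cdot)\,F^a(dv)}{F^as^a}.
\end{equation}
Here $s^0,s^1$ are positive continuous functions, $\lambda_a\ge0$ satisfies $\lambda_as^{1-a}\le1$, and $M^a,N^a$ are Markov kernels. One may take $\alpha=\operatorname{logit}\pi+\log(F^1s^1/F^0s^0)$.
\end{corollary}

Formula \eqref{eq:hot} imputes $Y_a$ for a unit with treatment $1-a$ and outcome $u$. With probability $\lambda_as^{1-a}(u)$, it samples a donor from arm $a$ of the same stratum, with weight $s^a$, and passes the donor's outcome through $M^a$. Otherwise it passes the unit's own outcome through $N^a$.

For instance, suppose treatment is ignorable in a latent subgroup and has no effect outside it. Let $s^a(y)$ be the assumed probability of membership given $A=a$, $Y=y$ and the covariates. This is \eqref{eq:hot} with $\lambda_a=1$ and identity kernels, and $\alpha$ is the log odds of treatment within the subgroup. The idea of an unconfounded subgroup is taken from \citet{bk}, who use it to derive bounds. Here it gives an outcome-dependent selection model that is doubly robust for both arms with one treatment model.

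Call $T$ a \emph{reweighting} model if each coordinate of $T^a(\pi,F)$ is always absolutely continuous with respect to the same coordinate of $F^a$. By Bayes' rule, this means that $P(A_k=a_k\mid H_k,Y_{\ol a})>0$. It holds whenever the model posits an unmeasured confounder given which both ignorability and positivity hold.

\begin{corollary}\label{cor:ign}
For every $K$, sequential ignorability is the only reweighting model that is doubly robust under some parametrization.
\end{corollary}

The proof uses only that point masses are left unchanged, so it covers all tilts and all distortions. Next, call $T$ \emph{regimen-specific} if each coordinate of $T^a(\pi,F)$ is a nonconstant function of $\pi$ and the same coordinate of $F^a$ alone.

\begin{corollary}\label{cor:kernel}
A regimen-specific model is doubly robust under some parametrization if and only if each coordinate map is $F\mapsto FM=\int M(y,\cdot)F(dy)$ for a Markov kernel $M$. The treatment parameter must then be a relabeling of the propensity score on $\cD_b$.
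\end{corollary}

\begin{remark}\label{rem:tilt}
The double robustness of the tilt for one missing outcome \citep{srr99} is the case $s^0=1$, $\lambda_1=1$, $\lambda_0=0$ of \eqref{eq:hot}, with $M^1$ the identity. When both arms are tilted, one could model the two baseline odds $\pi^{1-a}/(\pi^aF^as^a)$ separately. Their product is $1/\{(F^0s^0)(F^1s^1)\}$, so such a treatment model already contains a model for the outcome. Corollary~\ref{cor:ign} shows that no parametrization avoids this.
\end{remark}

\section{Doubly Robust Estimation}\label{sec:est}

\subsection{An estimator for all donor models}

In a donor model $T$ is free of $\pi$, and we drop that argument. For $x\in\cA_{ba}$, let $\wt F_k[x]$ be the working vector with block $a$ replaced by $x$. Define a vector of signed measures $\Lambda_k^a(x)$ by
\begin{equation}\label{eq:Lambda}
\begin{aligned}
\text{block }a:&\quad x+\omega^a(\wt\alpha_k,\wt F_k[x])\,\{T^a(\wt F_k[x])-T^a(\wt F_k)\},\\
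\text{block }1-a:&\quad T^{1-a}(\wt F_k[x]).
\end{aligned}
\end{equation}
This uses only evaluations of $T$ and $p$. Appendix C shows that $\Lambda_k^a$ is affine, and so extends to a linear map from the span of $\cA_{ba}$ to the span of $\cA_b$. For each unit, set
\[
U_{K+1}=\delta_Y,\qquad U_k=\Lambda_k^{A_k}(U_{k+1}),\quad k=K,\dots,1.
\]
Let $\widehat\Gamma=\mathbb P_nU_1$ be the sample average, and let $\widehat\theta_q$ have entries $\inf\{y\in[0,1]:\widehat\Gamma_{\ol a}(y)\ge q\}$. Below, $\lesssim$ hides a constant that depends only on $(T,p,\kappa)$.

\begin{theorem}\label{thm:est}
Let $(T,p)$ be a donor model, $P\in\mathcal P_\kappa$ and $|\wt\alpha_k|\le1/\kappa$. (i) If $e_k^{ps}e_k^{om}=0$ almost surely for each $k$, then $E(U_1\mid L_1)=G_\emptyset(\pi_1,F_1)$ and $E\sup_q|\widehat\theta_q-\theta_q|\lesssim n^{-1/2}$. (ii) If $\ell^a$, $B^a$ and $C^a$ are Lipschitz for $\|\cdot\|$, then for arbitrary working models,
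\[
E\sup_q|\widehat\theta_q-\theta_q|\lesssim n^{-1/2}+\sum_{k=1}^KE(e_k^{ps}e_k^{om}).
\]
\end{theorem}

The proof is in Appendix C. In part (i), the correct model may change from one period to the next. This extends the sequential double robustness of \citet{luedtke} beyond ignorability. Part (i) also covers an unsaturated MSQM $h(\ol a,Z;\theta)$ with baseline covariates $Z$ and weight function $d$, since
\[
\sum_{\ol a}d(\ol a,Z;\theta)\,[\,U_{1,\ol a}\{h(\ol a,Z;\theta)\}-q\,]
\]
has mean zero at the true parameter. Under ignorability, this is the estimating function of \citet{cheng}.

The outcome models can be fitted without any treatment model. Let $J^0(F)=(F^0,T^1(F))$ and $J^1(F)=(T^0(F),F^1)$. Then \eqref{eq:rec} reads $F_k^a=E\{J^{A_{k+1}}(F_{k+1})\mid H_k,A_k=a\}$, an iterated regression that involves no propensity score.

\subsection{Nearly correct working models}

One might hope that a rule outside the family still has a product bound when both errors are small. Let $R_n(q,\kappa,\epsilon)$ be the risk \eqref{eq:risk} with $\mathcal U$ further restricted by $e_k^{ps}\le\epsilon$ and $e_k^{om}\le\epsilon$ almost surely.

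\begin{theorem}\label{thm:rate}
Let $K=1$, and let $T$ be regimen-specific and not given by Markov kernels. Let $p$ be any parametrization with $p(\alpha,\cdot)$ Lipschitz for $\|\cdot\|$ at each $\alpha$. For each $q$ there is a $\kappa$ such that
\[
\inf_{n\ge1,\ 0<\epsilon\le1}\ \epsilon^{-2}R_n(q,\kappa,\epsilon)>0.
\]
\end{theorem}

The proof, in Appendix E, does not assume that $T$ is differentiable. The product of the two errors is zero throughout $\mathcal U$, yet root-$n$ estimation requires $\epsilon=O(n^{-1/4})$. Squared errors appear in the remainder of \citet{sch21} for the tilt, and in the lower bounds of \citet{js} for generalized regression functionals. Theorem~\ref{thm:rate} shows that for regimen-specific rules they survive every Lipschitz reparametrization.

\section{The Additive Confounding Function}

\citet{cheng} take $Q_k^a=F_k^a-c_k$ with a specified bell-shaped $c_k$. This rule is affine, but $F-c_k$ need not be a distribution, so it restricts the observed data. When it does hold, \eqref{eq:Lambda} still applies. Fix a regimen, let $I_k=\mathbb I(A_k=a_k)$, and let $\wt\pi_k$ be the working probability that $I_k=1$. The coordinate of that regimen follows the recursion
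\[
U_k(y)=\wt F_k(y)+\frac{I_k}{\wt\pi_k}\{U_{k+1}(y)-\wt F_k(y)\}-(1-I_k)\,c_k(y).
\]
If $E\{U_{k+1}(y)\mid H_k,I_k=1\}=F_k(y)$, then
\[
E\{U_k(y)\mid H_k\}=F_k(y)-(1-\pi_k^{a_k})c_k(y)+(1-\pi_k^{a_k}/\wt\pi_k)\{\wt F_k(y)-F_k(y)\}.
\]
The first two terms give \eqref{eq:G}, so by induction $U_1$ is sequentially doubly robust. Here $c_k$ may depend on the covariates. Apart from smoothing, the estimating function of \citet{cheng} has $1-\wt\pi_k$ where ours has $1-I_k$. Using the indicator, here and in the iterated regression, restores double robustness. \citet{lu} obtain a related result for means with a point treatment.

The restriction on the data, however, cannot be removed for free. Let $c$ be a fixed bell with absolute peak $t\in(0,1)$. The positive part $c^+$ of the signed measure $dc$ has mass $t$. Suppose a Markov kernel satisfied $FM=F-c$ whenever $F-c$ is a distribution. This applies to $F=c^++(1-t)\delta_y$ for every $y$. Hence $\delta_yM-\delta_y$ is a signed measure of mass zero that does not depend on $y$. Its negative part lies below every $\delta_y$, so it vanishes. Then $M$ is the identity, contradicting $c\ne0$.

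By Corollary~\ref{cor:kernel}, every regimen-specific sensitivity model that extends the additive rule therefore loses double robustness. An alternative that keeps both properties is the shift $Q(y)=F(y-\gamma)$ on the original outcome scale, a quantile transformation of the kind considered by \citet{rrs00}. It is a Markov kernel. Its confounding function $F(y)-F(y-\gamma)$ has area $|\gamma|$, and for normal $F$ it is the function that the bell was designed to approximate.

\section{Discussion}

Among the rules that fit every data distribution, double robustness selects a single family, and together with positivity given the potential outcomes it selects ignorability. An analyst who wants a tilt or a distortion in both arms must model part of the outcome distribution, as in Remark~\ref{rem:tilt}, assume smoothness in the covariates, or accept a weaker guarantee such as the one-sided validity of \citet{dgk}.

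The results have limits. The classification treats rules that do not vary with the covariates, and takes the outcome nuisance to be $F_k$. The lower bounds concern the full vector of quantiles. They do not settle what is possible for a single contrast, or when an unsaturated MSQM is assumed to be true. Theorem~\ref{thm:rate} is proved only for one period, and we have not studied finite-sample performance.

\appendix
\section{Pooling strata}

Fix $b$ of length $k-1$. Call finitely many points $x_i=(\pi_i,F_i)\in(0,1)\times\cD_b$ \emph{aligned} if they share the treatment parameter or share $F$. In Appendices A and B the subscript $i$ indexes these points. For positive weights $w_i$ that sum to one, define the pooled point $\ol x=(\ol\pi,\ol F)$ by $\ol\pi^a\ol F^a=\sum_iw_i\pi_i^aF_i^a$, $a=0,1$. Call $\sum_iw_iG_b(x_i)-G_b(\ol x)$ the \emph{defect}.

A \emph{test function} is a $C^1$ function $\phi$ with $|\phi'|\le1$ whose derivative has compact support in $(0,1)$. By integration by parts, test functions separate $\cF$.

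\begin{lemma}\label{lem:pool}
If some aligned points have nonzero defect, then $\inf_nR_n(q,\kappa)>0$ for some $\kappa$.
\end{lemma}

\begin{proof}
\emph{Step 1: finite designs.} A finite design from $b$ is a distribution of $(L_k,A_k,\dots,Y)$ with finitely many covariate values, propensity scores in $(0,1)$, and outcome densities bounded away from $0$ and $\infty$. Its value is $E\,G_b(\pi_k,F_k)$. For a complete regimen, the design is an outcome distribution and is its own value. If we mix designs whose first covariates take disjoint values, their values mix linearly. By backward induction and continuity, the values form a dense convex subset of $\cA_b$.

If a design follows $\ol a$ with probability near one at each period, the $\ol a$ coordinate of its value is near its outcome distribution. So each coordinate of the values ranges over a dense subset of $\cF$. By compactness, each coordinate projection of $\cA_b$ is all of $\cF$.

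By continuity, we may assume that the $w_i$ are rational and that each $F_i^a$ is the value of a finite design. If the points share $\alpha$, we keep $\pi_i=p_b(\alpha,F_i)$ while perturbing. Choose a regimen $\ol a$ and a test function $\phi$ with $(\nu-\ol\nu)\phi\ne0$, where $\nu$ and $\ol\nu$ are the $\ol a$ coordinates of $\sum_iw_iG_b(x_i)$ and $G_b(\ol x)$.

\emph{Step 2: the distributions.} The population has three groups, told apart by $L_1$. The first has mass $\zeta=\min(q,1-q)/2$. Before period $k$, its members have constant covariates and follow $b$ with probability $1-\eta$ at each period. Those who leave $b$ continue by a fixed finite design. Those who reach $b$ have $L_k$ uniform on a unit interval, and an unobserved type $i$. A unit of type $i$ is treated with probability $\pi_i$. Given $A_k=a$, it continues by a finite design with value $F_i^a$. If $k<K$, these designs use disjoint values of $L_{k+1}$.

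Under $\ol P$, the type is drawn from $(w_i)$ independently of $L_k$, so the nuisance at $b$ is $\ol x$. For $P_\sigma$, split the interval into $m$ equal cells, where each $mw_i$ is an integer. The type is a function $\sigma$ of the cell that takes the value $i$ on exactly $mw_i$ cells.

The other two groups have masses $(1-\zeta)v$ and $(1-\zeta)(1-v)$, where $v\in[0,1]$. They follow fixed finite designs whose $\ol a$ coordinates $\Gamma^-$ and $\Gamma^+$ are so near $\delta_0$ and $\delta_1$ that
\begin{equation}\label{eq:anchor}
(1-\zeta)\Gamma^-(y)\ge q>\zeta+(1-\zeta)\Gamma^+(y),\qquad y\in\operatorname{supp}\phi'.
\end{equation}

\emph{Step 3: the working models.} Because the type proportions are exact, the $P_\sigma$ share $\theta_q$. They also share all nuisance functions except those at $b$ in the first group. If the $x_i$ share $\alpha$, let $\wt\alpha$ be the common treatment parameters of the $P_\sigma$, and let $\wt F$ be the outcome distributions of $\ol P$. If they share $F$, take $\wt F$ from the $P_\sigma$ and $\wt\alpha$ from $\ol P$. In both cases, $\ol P$ and all $P_\sigma$ lie in $\mathcal U$ for a $\kappa$ that does not depend on $m$, $n$ or $v$.

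\emph{Step 4: the quantiles differ.} Within the first group, the distribution functions of $Y_{\ol a}$ under $P_\sigma$ and $\ol P$ are within $(k-1)\eta$ of $\nu$ and $\ol\nu$, respectively. Let $D(y)$ be their absolute difference, and fix $y\in\operatorname{supp}\phi'$. The two values of $\Gamma_{\ol a}(y)$ are affine in $v$, have a common slope in $(0,1]$, and differ by $\zeta D(y)$. By \eqref{eq:anchor}, both are below $q$ at $v=0$ and at least $q$ at $v=1$.

So exactly one of them reaches $q$ on a set of $v$ of length at least $\zeta D(y)$. For those $v$, the point $y$ lies between the two $q$-quantiles. By Fubini's theorem, for some $v$ the quantiles differ by at least
\[
\zeta\int_{\operatorname{supp}\phi'}D(y)\,dy\ \ge\ \zeta\{|(\nu-\ol\nu)\phi|-2(k-1)\eta\}.
\]

\emph{Step 5: the samples do not.} Draw $\sigma$ uniformly. Two sampled units share a cell with probability at most $n^2/(2m)$. Given distinct cells, the types are draws without replacement from the $m$ cells. These can be coupled with independent draws from $(w_i)$, with failure probability at most $n^2/(2m)$. So the mixture of the $P_\sigma^n$ can be coupled with $\ol P^n$, with failure probability at most $n^2/m$. When the samples coincide, the two errors of any estimator sum to at least the gap in Step 4. Letting $m\to\infty$ gives, for every $n$,
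\begin{equation}\label{eq:lower}
R_n(q,\kappa)\ge\tfrac12\zeta\{|(\nu-\ol\nu)\phi|-2(k-1)\eta\}.
\end{equation}
This is positive for small $\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(ii)}

By Lemma~\ref{lem:pool}, it suffices to prove the following.

\begin{lemma}
If all aligned points have zero defect, then $(T,p)$ is a donor model.
\end{lemma}

\begin{proof}
The term $\pi^aF^a$ in \eqref{eq:G} pools linearly. So zero defect means
\begin{equation}\label{eq:zero}
\sum_iw_i\pi_i^{1-a}T^a(x_i)=\ol\pi^{1-a}T^a(\ol x),\qquad a=0,1.
\end{equation}

\emph{Step 1: $T$ is free of $\pi$.} For points that share $F$, \eqref{eq:zero} says that $\pi\mapsto\pi^{1-a}T^a(\pi,F)$ is affine. This function tends to zero with $\pi^{1-a}$, so it is a constant multiple of $\pi^{1-a}$.

\emph{Step 2: a linear map.} Let $V^a$ be the linear span of $\cA_{ba}$. The coordinates of any $z^a\in V^a$ have a common total mass $\langle z^a\rangle$. When each $z^a$ is a positive multiple of a point of $\cA_{ba}$, put
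\[
g^a(z^0,z^1)=\langle z^{1-a}\rangle\,T^a\bigl(z^0/\langle z^0\rangle,\ z^1/\langle z^1\rangle\bigr),\qquad g=(g^0,g^1).
\]
The map $g$ is positively homogeneous of degree one, and $g^a$ is unchanged when $z^a$ alone is rescaled.

Fix $\alpha$. Write $\omega(F)=\omega^1(\alpha,F)$ and $z(F)=(\omega(F)F^0,F^1)$. Let $S$ be the span of $\{z(F):F\in\cD_b\}$. By \eqref{eq:zero} and homogeneity,
\begin{equation}\label{eq:add}
g\Bigl\{\sum_it_iz(F_i)\Bigr\}=\sum_it_i\,g\{z(F_i)\}\qquad\text{whenever all }t_i>0.
\end{equation}
If $\sum_it_iz(F_i)=0$ with real $t_i$, apply \eqref{eq:add} to the positive and the negative terms separately. This gives $\sum_it_ig\{z(F_i)\}=0$. Hence there is a linear map $\Phi=(\Phi^0,\Phi^1)$ on $S$ that agrees with $g$ on all positive combinations of the $z(F)$.

\emph{Step 3: $S$ has codimension at most one.} Fix $F_*\in\cD_b$ and let $e=(F_*^0,0)$. Modulo $S$,
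\begin{equation}\label{eq:quot}
(0,F^1)\equiv-\omega(F_*^0,F^1)\,e,\qquad
(F^0,0)\equiv-\frac{(0,F_*^1)}{\omega(F^0,F_*^1)}\equiv\frac{\omega(F_*)}{\omega(F^0,F_*^1)}\,e.
\end{equation}
So $S$ and $e$ span $V^0\oplus V^1$. If $e\notin S$, extend $\Phi$ linearly by $\Phi(e)=0$. In either case, evaluating $\Phi$ at $z(F)$ gives
\begin{equation}\label{eq:split}
T^1(F)=\Phi^1(F^0,0)+\frac{\Phi^1(0,F^1)}{\omega(F)},\qquad
T^0(F)=\Phi^0(0,F^1)+\omega(F)\,\Phi^0(F^0,0).
\end{equation}

\emph{Step 4: the case $e\notin S$.} Define linear functionals $\ell^a$ by $(z^0,z^1)\equiv\{\ell^0(z^0)-\ell^1(z^1)\}e$. By \eqref{eq:quot}, they are positive and continuous on the sets $\cA_{ba}$. Since $z(F)\in S$, we have $\omega(F)=\ell^1(F^1)/\ell^0(F^0)$. Thus \eqref{eq:split} has the form \eqref{eq:donor}. Its terms are continuous because
\[
\Phi(0,F^1)=g\{z(F_*^0,F^1)\},\qquad
\Phi(F^0,0)=\frac{g\{z(F^0,F_*^1)\}-\Phi(0,F_*^1)}{\omega(F^0,F_*^1)}.
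\]

\emph{Step 5: the case $e\in S$.} Fix $F$, and write $e=\sum_it_iz(F_i)$. Let $X^a$ be the finite set consisting of $F^a$, $F_*^a$ and the $F_i^a$, and let $W^a$ be its span. The calculation \eqref{eq:quot} shows that the vectors $z(F')$, $F'\in X^0\times X^1$, span $W^0\oplus W^1$. Their strictly positive combinations therefore form an open subset of this finite-dimensional space, and $g=\Phi$ there.

For $z$ in this open set, rescaling $z^1$ slightly leaves $g^1$ unchanged, so $\Phi^1(0,z^1)=0$. Such $z^1$ span $W^1$, so $\Phi^1(0,F^1)=0$. Likewise $\Phi^0(F^0,0)=0$. Then \eqref{eq:split} gives \eqref{eq:donor} with $C^0=C^1=0$ and $\ell^0=\ell^1=1$.

\emph{Step 6: one pair of weights serves every $\alpha$.} If each $T^a$ is free of $F^a$, then \eqref{eq:donor} shows that it is affine in $F^{1-a}$, and we may take $C^0=C^1=0$. Otherwise Step 4 applies to every $\alpha$. To obtain \eqref{eq:odds}, it remains to show that $T$ determines each $\ell^a$ up to a constant factor.

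Suppose, by symmetry, that $T^1$ depends on $F^1$. Write $\mu^a=C^a/\ell^a$. If $F$ and $F'$ differ only in block $a$, then
\begin{equation}\label{eq:diff}
T^a(F)-T^a(F')=\ell^{1-a}(F^{1-a})\{\mu^a(F^a)-\mu^a(F'^a)\}.
\end{equation}
With $a=1$, this determines $\ell^0$ up to a factor. Next, fix $F^0$, a coordinate and a test function for which $\tau(F^1)=T^1_{\ol a}(F)\phi$ is not constant. On a segment whose ends have different values of $\tau$, the function $\tau$ is a nonconstant ratio of two affine functions of one variable, with denominator $\ell^1$. Such a ratio determines its denominator up to a factor. So the quotient of two versions of $\ell^1$ is the same at any two points where $\tau$ differs. Two points where $\tau$ agrees can both be compared with a third. The quotient is therefore constant.
\end{proof}

\section{Proof of Theorem \ref{thm:est}}

Write $\mu^a=C^a/\ell^a$ and $\wt\mu^a=\mu^a(\wt F_k^a)$. If $C^0=C^1=0$, set $r^a=0$. By \eqref{eq:donor} and \eqref{eq:odds}, the two blocks of \eqref{eq:Lambda} are
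\begin{equation}\label{eq:aff}
x+r^a(\wt\alpha_k)\{C^a(x)-\ell^a(x)\wt\mu^a\}
\qquad\text{and}\qquad B^{1-a}(x)+\ell^a(x)\wt\mu^{1-a}.
\end{equation}
So $\Lambda_k^a$ is continuous and affine. Since points of $\cA_{ba}$ have mass one, it has a unique linear extension to the span. Also, with $\omega=\omega^a(\wt\alpha_k,\wt F_k[x])$,
\[
\Lambda_k^a(x)=J^a(\wt F_k[x])+\omega J^{1-a}(\wt F_k[x])-\omega J^{1-a}(\wt F_k).
\]
Here $J^a(F)=\lim_{\pi\to a}G_b(\pi,F)\in\cA_b$, and $\omega\lesssim1$ by compactness. By induction, $U_k=\sum_jt_jx_j$ with at most $3^K$ random terms, where $x_j\in\cA_b$, $\sum_jt_j=1$ and $|t_j|\lesssim1$.

A continuous affine map on a compact convex set of distributions commutes with expectation. To see this, approximate the mixing distribution by finitely supported ones. Applying this fact with the positive and negative parts of each $t_j$ as weights gives
\begin{equation}\label{eq:comm}
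E(U_k\mid H_k)=\sum_a\pi_k^a\,\Lambda_k^a\{E(U_{k+1}\mid H_k,A_k=a)\}.
\end{equation}

Let $\Delta_k=\sum_a\pi_k^a\Lambda_k^a(F_k^a)-G_b(\pi_k,F_k)$. It vanishes if $C^0=C^1=0$. Otherwise, \eqref{eq:odds} gives $\pi_k^{1-a}\ell^{1-a}(F_k^{1-a})=r^a(\alpha_k)\pi_k^a\ell^a(F_k^a)$. By \eqref{eq:aff}, block $a$ of $\Delta_k$ is then
\begin{equation}\label{eq:prod}
\pi_k^a\,\ell^a(F_k^a)\,\{r^a(\wt\alpha_k)-r^a(\alpha_k)\}\{\mu^a(F_k^a)-\wt\mu^a\}.
\end{equation}
Put $\xi_k=E(U_k\mid H_k)-G_b(\pi_k,F_k)$ and $\xi_{K+1}=0$. By \eqref{eq:rec} and \eqref{eq:comm},
\[
\xi_k=\Delta_k+\sum_a\pi_k^a\,\Lambda_k^a\{E(\xi_{k+1}\mid H_k,A_k=a)\}.
\]
In case (i), every $\Delta_k$ vanishes by \eqref{eq:prod}, so $\xi_1=0$.

In case (ii), \eqref{eq:odds} and \eqref{eq:prod} give $\|\Delta_k\|\lesssim e_k^{ps}e_k^{om}$. The argument of $\Lambda_k^a$ in the last display lies in the span of $\cA_{ba}$ and has mass zero. It is therefore a multiple of a difference of two points of $\cA_{ba}$, on which $\Lambda_k^a$ is Lipschitz by \eqref{eq:aff}. Hence $E\|\xi_k\|\lesssim E\|\Delta_k\|+E\|\xi_{k+1}\|$, and $\|EU_1-\Gamma\|\lesssim\sum_kE(e_k^{ps}e_k^{om})$.

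For the sampling error, write $U_{1,\ol a}=\sum_jt_jx_{j,\ol a}$ and draw $Y_j'\sim x_{j,\ol a}$ given $O$. Then $U_{1,\ol a}(y)=E\{\sum_jt_j\mathbb I(Y_j'\le y)\mid O\}$. For each $j$, the functions $t_j\mathbb I(Y'_j\le y)$, $y\in[0,1]$, form a uniformly bounded VC class. The expected supremum of the centered sample average over such a class is $O(n^{-1/2})$ \citep[Theorem 2.14.1]{vw}. By Jensen's inequality,
\[
E\sup_y|\widehat\Gamma_{\ol a}(y)-EU_{1,\ol a}(y)|\lesssim n^{-1/2}.
\]
Finally, the units that follow $\ol a$ have probability at least $\kappa^K$, so $\Gamma_{\ol a}$ dominates $\kappa^{K+1}$ times Lebesgue measure. It follows that
\[
\sup_q|\widehat\theta_q-\theta_q|\le\kappa^{-K-1}\max_{\ol a}\sup_y|\widehat\Gamma_{\ol a}(y)-\Gamma_{\ol a}(y)|,
\]
which proves both parts. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:hot}]
A sensitivity model of the form \eqref{eq:hot}, with the stated $\alpha$, is a donor model with $\ell^a(F)=Fs^a$. Continuity of $B^a$ and $C^a$ follows from that of $T$ by fixing one block.

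Conversely, for $K=1$ the maps in \eqref{eq:donor} are continuous and affine on $\cF$. They are therefore integrals of their values at point masses. Put $s^a(v)=\ell^a(\delta_v)$, $\beta(u)=B^a(\delta_u)/s^{1-a}(u)$ and $\gamma(v)=C^a(\delta_v)/s^a(v)$. By \eqref{eq:donor}, $\beta(u)+\gamma(v)$ is a nonnegative measure of mass $1/s^{1-a}(u)$.

Each $-\beta(u)$ is thus a lower bound for the family $\{\gamma(v)\}$. A family of finite signed measures that is bounded below has a greatest lower bound; call it $\gamma_*$. Then $\gamma(v)-\gamma_*$ and $\beta(u)+\gamma_*$ are both nonnegative. The mass $\lambda_a$ of the first does not depend on $v$, and the second has mass $1/s^{1-a}(u)-\lambda_a$. Moving $\gamma_*$ from $\gamma$ to $\beta$ leaves \eqref{eq:donor} unchanged. Normalizing the two measures, arbitrarily where the mass is zero, gives $M^a$ and $N^a$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ign}]
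Ignorability with the usual parametrization is a donor model. Conversely, let a reweighting model be a donor model, and use backward induction. If all periods after $b$ are ignorable, then $\cA_{ba}=\cF_{ba}$. When $F^a$ is a vector of point masses, absolute continuity gives $T^a(F)=F^a$. Apply \eqref{eq:diff} to two different such vectors. The left side is nonzero and free of $F^{1-a}$, so $\ell^{1-a}$ is constant. This holds for both $a$, so $T^a$ is affine in $F^a$. It equals $F^a$ on the vectors of point masses, whose convex hull is dense. By continuity, $T^a(F)=F^a$ everywhere.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kernel}]
Markov kernels with the usual parametrization give a donor model with $B^a=0$ and $\ell^a=1$. Conversely, suppose $(T,p)$ is a donor model. Each coordinate projection of $\cA_{ba}$ is $\cF$, by Step 1 of Lemma~\ref{lem:pool}. So each coordinate map is free of $\pi$ and nonconstant on $\cA_{ba}$. As above, \eqref{eq:diff} shows that both $\ell^a$ are constant. Each coordinate map is then continuous and affine on $\cF$, and equals $F\mapsto FM$ with $M(y,\cdot)$ its value at $\delta_y$. Since $C^a\ne0$, \eqref{eq:odds} applies and shows that $p_b(\alpha,\cdot)$ is constant on $\cD_b$.
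\end{proof}

\section{Proof of Theorem \ref{thm:rate}}

Suppose the conclusion fails. The function $\rho(\epsilon)=\inf_nR_n(q,\kappa,\epsilon)$ is nondecreasing. So for every $\kappa$ there is a sequence $\epsilon\to0$ along which $\rho(\epsilon)=o(\epsilon^2)$. Call a distribution regular if its density is bounded away from $0$ and $\infty$.

Apply the construction of Lemma~\ref{lem:pool} to two aligned points at distance $O(h)$, with regular outcome distributions. Each block of the pooled point lies between those of the two points, and $p(\alpha,\cdot)$ is Lipschitz. Hence both working models have error $O(h)$ under $\ol P$ and under every $P_\sigma$. In each use below the points range over a fixed compact path, so one $\kappa$ serves throughout. Choose a grid mesh $h$ of order $\epsilon$, small enough that these errors are at most $\epsilon$. Then \eqref{eq:lower}, with $k=1$, holds for $R_n(q,\kappa,\epsilon)$, and it extends to irrational weights by continuity. So the defect, applied to a fixed test function $\phi$, is $o(h^2)$ uniformly over the grid.

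\emph{Step 1.} Fix regular $F$, and pool $(\pi\pm h,F)$ with equal weights, for $\pi$ in a compact interval. The second differences of $\pi\mapsto\pi^{1-a}T^a(\pi,F^a)\phi$ are $o(h^2)$. Summing twice and letting $h\to0$ shows that this continuous function is affine. As in Appendix B, and by density of the regular distributions, $T^a$ is free of $\pi$.

\emph{Step 2.} Fix $\alpha$, and let $F_t$, $0\le t\le1$, be a line segment of regular pairs. Put $\omega_t=\omega^1(\alpha,F_t)$ and $\tau_t=T^1(F_t^1)\phi$. Pool the points with treatment parameter $\alpha$ at $t\pm h$, using weights proportional to $1/p(\alpha,F_{t\pm h})$. The pooled distribution in arm 1 is $F_t^1$, so
\[
\omega_{t+h}(\tau_{t+h}-\tau_t)+\omega_{t-h}(\tau_{t-h}-\tau_t)=o(h^2).
\]
Multiply by $\omega_t$. Consecutive values of $D_t=\omega_t\omega_{t+h}(\tau_{t+h}-\tau_t)$ then differ by $o(h^2)$, so $D_t=D_0+o(h)$ uniformly on the grid. Summing the increments of $\tau$ gives
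\[
\tau_t-\tau_0=\frac{D_0}{h}\Bigl\{\int_0^t\omega_s^{-2}\,ds+o(1)\Bigr\}+o(1).
\]
Taking $t=1$ shows that $D_0/h$ converges. Hence $\tau$ is continuously differentiable, and
\begin{equation}\label{eq:ode}
\omega_t^2\,\tau_t'\ \text{ is constant on }[0,1].
\end{equation}

\emph{Step 3.} Let $F_1^1$ be regular. Since $T^1$ is not constant, there are a regular $F_0^1$ and a test function with $\tau_0\ne\tau_1$. Consider two segments with these ends in arm 1. In the first, arm 0 stays at $F^0$. In the second, it moves from $F^0$ to $F'^0$. They have the same $\tau_t$ and the same $\omega_0$, and the constant in \eqref{eq:ode} is nonzero. So they have the same $\omega_1$. Thus the odds do not depend on $F^0$, and by symmetry they do not depend on $F^1$.

Now \eqref{eq:ode} shows that $T^1$ is affine on regular distributions, and the same holds for $T^0$. By continuity both are affine on $\cF$, and hence given by Markov kernels. This contradicts the hypothesis. \qed

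\end{document}
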